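# Fair metric distortion for matching with a few shared items

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric matching, $n$ agents rank $n$ items by distance in an unknown metric space, and a mechanism sees only the rankings. We ask how well the worst-off agents can be served if the mechanism may let agents *share* items, while the benchmark remains the best perfect matching. For the total cost, three agents per item are known to suffice for constant distortion.

For the maximum cost, no constant capacity suffices. For fixed $c\ge1$, every mechanism that places at most $c$ agents on each item, even a randomized one, has max-distortion $\Omega(\sqrt{\log n/\log\log n})$. In particular, the constant max-distortion conjecture of Hastings and Ramakrishnan is false.

A little sharing nearly attains this bound. For fixed $\varepsilon,\delta\in(0,1)$, we give a deterministic mechanism that places two agents on at most $\varepsilon n$ items and at most one on each of the rest. It has distortion $O((\log n)^{1/2+\delta})$ simultaneously for all monotone symmetric norms. Thus, for every fixed $c\ge 2$, the optimal max-distortion and fairness ratio are both $(\log n)^{1/2+o(1)}$, whereas without sharing the fairness ratio is at least $\sqrt n$. We do not claim that the mechanism runs in polynomial time.

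## 1 Introduction

A school district that wants short commutes may know only how each family ranks the schools. The *metric distortion* framework [ABP15] measures what this ignorance costs. Agents and items lie in an unknown metric space, and a mechanism's output is compared with the optimum in every metric consistent with the rankings.

Most work on matching in this framework concerns the total distance [CFF+16, ACR23, CHH+26]. Hastings and Ramakrishnan [HR25] turned to the worst-off agents. They studied the *max-distortion*, which concerns the largest distance, and the *fairness ratio*, which concerns the sum of the $k$ largest distances for all $k$ at once. They proved that a variant of RepMatch has max-distortion $O(n^{1.58})$ and fairness ratio $O(n^2)$. They also proved a lower bound of $7$, and conjectured that constant max-distortion is attainable.

In voting, a guarantee for the total cost carries over to the fairness ratio [GHK18]. The examples in [HR25] suggest that matching is different, and in fact the two goals can be incompatible. In some metrics, every perfect matching has fairness ratio at least $\sqrt n$ (Proposition 4). No amount of information removes this obstacle, so a planner who wants to be both efficient and fair must relax something else.

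The obvious candidate is capacity, since a district can add a few seats. For the total cost this works very well: Serial Dictatorship has constant distortion once each item can take three agents [CFF+16]. We ask whether the worst-off agents benefit to the same extent.

**Question 1.** *How small can the max-distortion and fairness ratio be if items may be shared, and how much sharing is needed?*

### 1.1 Our Contributions

We answer Question 1 up to a factor of $(\log n)^{o(1)}$ for every fixed capacity $c\geq 2$. Our first result shows that sharing a small fraction of the items takes the fairness ratio from polynomial to sublogarithmic.

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. There is a deterministic mechanism with fairness ratio $O_{\varepsilon,\delta}((\log n)^{1/2+\delta})$ that assigns at most two agents to each item, and two agents to at most $\varepsilon n$ items.*

The guarantee is stronger than a bound on norms. For every threshold $t$ and every perfect matching, the number of agents who pay more than $O((\log n)^{1/2+\delta})\cdot t$ is at most a constant times the number who pay more than $t$ in that matching (Theorem 6).

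Our second result shows that much more sharing barely helps.

**Theorem 2.** *Fix an integer $c\ge1$. Every mechanism, deterministic or randomized, that assigns at most $c$ agents to each item has max-distortion $\Omega_c(\sqrt{\log n/\log\log n})$.*

So the conjecture of [HR25] fails, and it still fails after any constant augmentation of capacity. With three agents per item, the sum-distortion can be bounded but the max-distortion cannot.

**Corollary 3.** *For every fixed capacity $c\ge2$, the optimal max-distortion and the optimal fairness ratio are both $(\log n)^{1/2+o(1)}$.*

The exponent $1/2$ has the following source. If Hall's condition fails by a constant factor, then some overdemanded group of agents forms an expander of diameter about $\log n$. Two metrics that induce the same rankings cannot change their relative scale quickly along a path. A discrepancy of size $H$ survives for about $H^2$ steps. When $H^2$ exceeds the diameter, a disagreement at one agent therefore spreads to most of the group, and a voting argument rules this out. The lower bound uses a space in which the scale changes almost as quickly as this allows.

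### 1.2 Related work

The closest work is [HR25], whose objectives we use, and that of Caragiannis et al. [CFF+16], who introduced capacity augmentation to this problem. The latter show that Serial Dictatorship has sum-distortion $\log(n+1)$ with capacity $2$, and $c/(c-2)$ with capacity $c\ge3$. For the maximum cost, Anthony and Chung [AC14] study augmentation in the online setting. There, the greedy algorithm with doubled capacity has a ratio linear in the number of server locations.

Without augmentation, Anari, Charikar, and Ramakrishnan [ACR23] introduced RepMatch and proved an $\Omega(\log n)$ lower bound on sum-distortion. They also gave a randomized mechanism that matches all but $k$ agents with sum-distortion $O(n/k)$. Charikar et al. [CHH+26] recently obtained sum-distortion $O(n^{\log_43})$ for perfect matchings, using randomization. On the line, fairness ratio $3$ is attainable [FGL+25].

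Our proofs use several established ideas:

- Passing to an expander by maximizing a size-adjusted density follows [KS96, SS15], and the ball-growing argument follows [Sey95, LR99].
- The voting step uses maximal lotteries [Fis84], which [CRWW24] applied to metric distortion. In our use, the candidates are metrics.
- That distance comparisons nearly determine a well-connected metric up to scale is a theme of ordinal embedding [KvL14, LG15]. Lemma 11 is a quantitative statement in this spirit.
- Our rounding uses the filtering technique of [LV92].

## 2 Preliminaries

**Notation and terminology.** There are sets $A$ of agents and $B$ of items, each of size $n\ge2$. An *instance* specifies a strict ranking of $B$ for each agent. We write $\operatorname{top}(a)$ for the first item in $a$'s ranking. A *prefix* is an initial segment of a ranking.

**Metric spaces.** We allow distinct points to be at distance zero. A metric $d$ on $A\cup B$ is *consistent* if $d(a,b)\le d(a,b')$ whenever $a$ prefers $b$ to $b'$. Thus $\{b:d(a,b)\le t\}$ is a prefix of $a$'s ranking. We often use the following consequence: if $d(a,b)<d(a,b')$ in one consistent metric, then $d'(a,b)\le d'(a,b')$ in every consistent metric $d'$.

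For $S\subseteq A$, a consistent metric $d$ is *$S$-feasible* if there is an injection $M_d:S\to B$ with $d(a,M_d(a))\le1$ for all $a\in S$. In that case $d(a,\operatorname{top}(a))\le1$ for all $a\in S$.

**Cost of Assignments.** An *assignment of capacity $c$* is a map $M:A\to B$ that sends at most $c$ agents to each item. Assignments of capacity $1$ are perfect matchings. We let $\operatorname{cost}_k(M,d)$ be the sum of the $k$ largest values of $d(a,M(a))$. Equivalently,
$$\operatorname{cost}_k(M,d)=\int_0^\infty\min\{k,\ |\{a:d(a,M(a))>t\}|\}\,dt.\tag{1}$$

**Distortion.** A mechanism has *top-$k$ distortion* at most $\alpha$ if its output $M$ always satisfies $\operatorname{cost}_k(M,d)\le\alpha\operatorname{cost}_k(M^*,d)$, for every consistent $d$ and every *perfect matching* $M^*$. For randomized mechanisms we use the expected cost. The cases $k=1$ and $k=n$ are the max-distortion and the sum-distortion.

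**Fairness Ratio.** The *fairness ratio* is the largest top-$k$ distortion over all $k$. For a deterministic mechanism, it bounds the distortion under every monotone symmetric norm of the cost vector [GKM17, Theorem 2.3].

## 3 Fairness without Sharing

The following elementary example shows that Theorem 1 has no analogue for perfect matchings, even if the metric is known.

**Proposition 4.** *For every $n$, there is a metric in which every perfect matching has max-distortion or sum-distortion at least $\sqrt n$.*

*Proof.* Place the agents at $0,\dots,n-1$ and the items at $1,\dots,n$, and let $d(x,y)=\min\{|x-y|,\sqrt n\}$. Sending each agent $x$ to $x+1$ has maximum cost $1$. Sending $0$ to $n$ and every other agent to her own location has total cost $\sqrt n$.

Now take any perfect matching $M$. If it uses a pair with $|x-y|\ge\sqrt n$, its maximum cost is $\sqrt n$. Otherwise its total cost is $\sum_x|M(x)-x|\ge\sum_x(M(x)-x)=n$. ∎

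## 4 Distortion with Shared Items

Suppose that we knew the optimal maximum cost to be $1$. We would then want to use only pairs that are close in *every* feasible metric. Each metric has its own cheap matching, but these matchings may have little in common. The core of our argument is that the pairs close in all of the metrics nonetheless almost satisfy Hall's condition.

**Theorem 5.** *Fix $\varepsilon,\delta\in(0,1)$. There is a number $D=D(n,\varepsilon,\delta)=O_{\varepsilon,\delta}((\log n)^{1/2+\delta})$ with the following property. In any instance, let $S\subseteq A$ be nonempty, let $\mathcal D$ be a nonempty finite family of $S$-feasible metrics, and let $\Delta=\max_{d\in\mathcal D}d$ be their pointwise maximum. Then*
$$|S|\le(1+\varepsilon)\,\big|\{b:\Delta(a,b)\le D\text{ for some }a\in S\}\big|.$$

We prove this in Section 4.2. To handle all top-$k$ objectives, the mechanism must also cope with metrics in which some agents are expensive even in the optimum. Call $(d,E)$ a *scenario* if $E\subseteq A$ and $d$ is $(A\setminus E)$-feasible. Given $\varepsilon,\delta\in(0,1)$, set
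$$\eta=\frac{\varepsilon}{10},\qquad D=D(n,\eta,\delta),\qquad\kappa=\frac{(1+\eta)^2}{1-2\eta}.$$
A direct calculation gives $\kappa/(1-\eta)\le1+\varepsilon$.

> **Algorithm 1.**
>
> 1. Find $x\in\mathbb R_{\ge0}^{A\times B}$ with $\sum_bx_{ab}=1$ for every $a$, with $\sum_ax_{ab}\le\kappa$ for every $b$, and with
> $$\sum_{(a,b):\,d(a,b)>D}x_{ab}\le\frac2{\eta^3}|E|\qquad\text{for every scenario }(d,E).\tag{2}$$
> 2. For each agent $a$, let $Q_a$ be her shortest prefix of $x$-mass at least $1-\eta$.
> 3. Output an assignment of capacity $2$ with $M(a)\in Q_a$ for all $a$, in which at most $\varepsilon n$ items receive two agents.

Constraint (2) depends only on $E$ and on the set of pairs at distance more than $D$. Step 1 is therefore a finite linear program determined by the rankings. All choices are made by a fixed rule.

**Theorem 6.** *Algorithm 1 is well defined. For every consistent metric $d$, every perfect matching $M^*$, and every $t>0$, its output satisfies*
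$$|\{a:d(a,M(a))>Dt\}|\le\frac2{\eta^4}\,|\{a:d(a,M^*(a))>t\}|.$$

By (1), this gives $\operatorname{cost}_k(M,d)\le2\eta^{-4}D\operatorname{cost}_k(M^*,d)$ for every $k$, which proves Theorem 1. Removing one agent from each shared item gives a version without sharing.

**Corollary 7.** *For fixed $\varepsilon,\delta\in(0,1)$, a deterministic mechanism can match at least $(1-\varepsilon)n$ agents to distinct items so that each of them pays at most $O_{\varepsilon,\delta}((\log n)^{1/2+\delta})$ times the optimal maximum cost.*

### 4.1 Analysis of the Mechanism

*Proof of Theorem 6, assuming Theorem 5.*

**Feasibility of the program.** Choose one scenario $(d_j,E_j)$ for each distinct constraint in (2). Fix multipliers $\lambda_j\ge0$ for these constraints and $y_b\ge0$ for the items. Define
$$z(a,b)=\sum_{j:\,d_j(a,b)>D}\lambda_j,\qquad p(a)=\sum_{j:\,a\in E_j}\lambda_j,\qquad w(a)=\min_b\big(y_b+z(a,b)\big).$$
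By linear programming duality, it suffices to show that
$$\sum_aw(a)\le\kappa\sum_by_b+\frac2{\eta^3}\sum_ap(a).\tag{3}$$

For $s>0$, let
$$U=\{a:w(a)>(1+\eta)s\text{ and }p(a)\le\eta^3s\},\qquad Y=\{b:y_b>s\}.$$
We claim that $|U|\le\frac{1+\eta}{1-2\eta}|Y|$. This is clear if $U$ is empty or $Y=B$. Otherwise, for $a\in U$ let $b_a$ be her favorite item outside $Y$. Then $z(a,b_a)\ge w(a)-s>\eta s$.

Sample each scenario $j$ independently with probability $1-\exp(-\lambda_j/(\eta^2s))$. Say that $a\in U$ *survives* if she belongs to no sampled $E_j$, and $d_j(a,b_a)>D$ for some sampled $j$. She fails to survive with probability at most
$$\frac{p(a)}{\eta^2s}+\exp\Big(-\frac{z(a,b_a)}{\eta^2s}\Big)\le\eta+e^{-1/\eta}\le2\eta.$$
Fix an outcome in which the set $S$ of survivors has size at least $(1-2\eta)|U|$. The sampled metrics are all $S$-feasible. In their maximum, every survivor is at distance more than $D$ from every item outside $Y$. Theorem 5 gives $|S|\le(1+\eta)|Y|$, proving the claim.

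Consequently, for every $s>0$,
$$|\{a:w(a)>(1+\eta)s\}|\le\frac{1+\eta}{1-2\eta}\,|\{b:y_b>s\}|+|\{a:p(a)>\eta^3s\}|.$$
Integrating over $s$ and multiplying by $1+\eta$ gives (3).

**Rounding.** Restrict row $a$ of $x$ to $Q_a$ and rescale it to sum to $1$. Every column sum is then at most $\kappa/(1-\eta)\le1+\varepsilon$. By integrality of flows, this matrix is an average of assignments on its support in which each item's load is its column sum rounded up or down. In this distribution, each item has load at most $2$, and has load $2$ with probability at most $\varepsilon$. Hence the assignment required in Step 3 exists.

**Bounding the cost.** Let $E=\{a:d(a,M^*(a))>t\}$, so that $(d/t,E)$ is a scenario. Suppose that $d(a,M(a))>Dt$. Then the last item of $Q_a$, and every item ranked after it, is at distance more than $Dt$ from $a$. By the minimality of $Q_a$, these items carry $x$-mass more than $\eta$ in row $a$. By (2), there are at most $2\eta^{-4}|E|$ such agents. ∎

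### 4.2 Proof of Theorem 5

Fix an integer $r>1/\delta$ and a positive integer $\tau$ with $(1+\varepsilon/4)^\tau\ge4^r$. Set
$$m=\lceil4^{r+1}/\varepsilon\rceil,\qquad K=3^\tau,\qquad\gamma=\frac{\varepsilon}{4\ln(mn)},\qquad L=2\Big\lceil\frac4\gamma\ln\big(4\ln(mn)\big)\Big\rceil.$$
Let $s_0=0$ and $s_{i+1}=4s_i+4\tau+4$. Let $i^*$ be the least integer with $4^{-ri^*}\le\gamma/20$, and set
$$g=s_{i^*}+1,\qquad H=2g\sqrt{2L},\qquad\theta_j=12HK^{j-1}\quad(1\le j\le m),\qquad D=\theta_m.$$
The numbers $r,\tau,m,K$ depend only on $\varepsilon$ and $\delta$. Also $g=O((\log n)^{1/r})$ and $L=O(\log n\log\log n)$. Hence $D=O((\log n)^{1/2+\delta})$.

Suppose that $S$ and $\mathcal D$ violate the theorem. Note that $\Delta$ is itself a consistent metric.

**Finding an expander.** We make $m$ *copies* of each agent. The copy $v=(a,j)\in S\times[m]$ has the nonempty prefix
$$P_v=\{b:\Delta(a,b)\le\theta_j\}.$$
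For a set $X$ of copies, let $\Gamma(X)=\bigcup_{v\in X}P_v$. Our supposition says that $|S|>(1+\varepsilon)|\Gamma(S\times[m])|$.

Choose a nonempty set $V$ of copies that maximizes $|V|^{1-\gamma}/|\Gamma(V)|$, and let $T=\Gamma(V)$. Since $|T|<|S|\le n$, some item lies outside $T$. Write $\mu(X)=|X|/|V|$ for $X\subseteq V$. Maximality gives
$$\frac{|V|}{|T|}\ge(1+\varepsilon)m\,(mn)^{-\gamma}=(1+\varepsilon)e^{-\varepsilon/4}m\ge(1+\varepsilon/2)m,\tag{4}$$
$$\frac{|\Gamma(X)|}{|T|}\ge\mu(X)^{1-\gamma}\qquad\text{for all }X\subseteq V.\tag{5}$$
Given $Y\subseteq T$, apply (5) to the set $X$ of copies whose prefixes miss $Y$. This gives $\mu(X)\le1-|Y|/|T|$. Together with (4), it shows that
$$|\{v\in V:P_v\cap Y\ne\emptyset\}|\ge(1+\varepsilon/2)\,m\,|Y|.\tag{6}$$

**Almost all prefixes are short.** Fix $d\in\mathcal D$. For any point $x$, define
$$f(x)=\min_{b\notin T}d(x,b),\qquad F(x)=\min_{b\notin T}\Delta(x,b).$$
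These functions are $1$-Lipschitz for $d$ and $\Delta$, respectively. If $v=(a,j)\in V$, then $F(a)>\theta_j$, and $a$ prefers every item of $P_v$ to every item outside $T$. Hence
$$d(a,b)\le f(a)\quad\text{and}\quad f(b)\le2f(a)\qquad\text{for all }b\in P_v.\tag{7}$$

By (7), $f$ can double each time we pass from an agent to an item in her prefix. The next lemma shows that along well-chosen chains, $\tau$ such steps cost only one doubling. This is the purpose of the copies. Say that $a\in S$ is *close* to an item $b$ if $\Delta(a,b)<F(a)/K$.

**Lemma 8.** *Let $b_0,a_1,b_1,\dots,a_t,b_t$ be a sequence with $t\le\tau$ in which each $a_i$ is close to $b_{i-1}$ and $b_i=M_d(a_i)$. Then $f(b_0)\le2f(b_t)+4\tau$.*

*Proof.* If $d(a_i,b_{i-1})\le3$ for all $i$, then $d(b_0,b_t)\le4t$ and we are done. Otherwise, let $s$ be the first index with $d(a_s,b_{s-1})>3$. Put
$$u=b_{s-1},\qquad u'=\operatorname{top}(a_s),\qquad\varphi=F(a_s)/K.$$
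Then $d(u,u')>2$, while $\Delta(a_s,u')\le\Delta(a_s,u)<\varphi$.

For $s\le i\le t$, let $R_i=\Delta(a_s,a_i)$. One of $u,u'$ is at $d$-distance more than $1$ from $a_i$, so she prefers $b_i$ to that item. Therefore $\Delta(a_i,b_i)\le R_i+\varphi$. For $i<t$, we also have
$$\Delta(b_i,a_{i+1})<F(a_{i+1})/K\le\varphi+R_{i+1}/K.$$
The triangle inequality gives $R_{i+1}\le2R_i+2\varphi+R_{i+1}/K$. Since $K\ge3$, we get $R_{i+1}\le3R_i+3\varphi$. As $R_s=0$, it follows that
$$R_t+\tfrac32\varphi\le\tfrac32\cdot3^{t-s}\varphi\le F(a_s)/2.$$
Hence
$$\Delta(a_t,u)\le R_t+\varphi<F(a_s)/2<F(a_s)-R_t\le F(a_t).$$
So $a_t$ prefers $u$ to every item outside $T$, and $d(a_t,u)\le f(a_t)$. Thus $f(u)\le2f(a_t)\le2f(b_t)+2$. Finally, $d(b_0,u)\le4(s-1)$ by the choice of $s$. ∎

Call a copy $(a,j)\in V$ *heavy* for $d$ if $f(a)>g$, and *light* otherwise.

**Lemma 9.** *At most $\gamma|V|/20$ copies are heavy for $d$.*

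*Proof.* For $s\ge0$, let $q(s)$ be the number of items $b$ with $f(b)>s$. All such items lie in $T$. Since $M_d$ is injective, at most $q(s)$ agents of $S$ have $f(a)>s+1$. We show that
$$q(s)\ge4^r\,q(4s+4\tau+4).\tag{8}$$

Let $Y_0=\{b:f(b)>4s+4\tau+4\}$, and define
$$Y_{t+1}=\{M_d(a):a\in S\text{ is close to some item of }Y_t\}.$$
By Lemma 8, for $t\le\tau$ every item of $Y_t$ has $f(b)>2s+2$. In particular, $Y_t\subseteq T$ and $|Y_t|\le q(s)$.

For $t<\tau$, we count the copies in $V$ whose prefixes meet $Y_t$. By (7), they belong to agents with $f(a)>s+1$, and there are at most $q(s)$ such agents. Suppose that an agent $a$ has two of these copies, with indices $j<j'$. Then some $b\in Y_t$ satisfies
$$\Delta(a,b)\le\theta_j\le\theta_{j'}/K<F(a)/K,$$
so $a$ is close to $b$. At most $|Y_{t+1}|$ agents therefore have two or more of these copies. By (6),
$$(1+\varepsilon/2)\,m\,|Y_t|\le m|Y_{t+1}|+q(s).$$
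If $q(s)\ge(\varepsilon m/4)|Y_0|$, then (8) holds by the choice of $m$. Otherwise, induction gives $|Y_{t+1}|\ge(1+\varepsilon/4)|Y_t|$ for all $t<\tau$. Then $q(s)\ge|Y_\tau|\ge4^r|Y_0|$, and (8) holds again.

Iterating (8) gives $q(g-1)\le4^{-ri^*}q(0)\le\gamma|T|/20$. The number of heavy copies is at most $m\,q(g-1)$, and $m|T|\le|V|$ by (4). ∎

Join two light copies by an edge if their prefixes intersect. By (7), the agents of adjacent copies are within $d$-distance $2g$ of each other. The expansion property (5) is strong enough to withstand the removal of the heavy copies.

**Lemma 10.** *There is a set $G_d$ of light copies with $\mu(G_d)\ge3/4$, any two of which are joined by a path of at most $L$ edges through light copies.*

The proof is a ball-growing argument, given in Appendix A.

**Disagreements spread along paths.** We now compare two metrics. The idea is to walk a pair of compasses along a path, losing little in either metric at each turn.

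**Lemma 11.** *Let $d,d'\in\mathcal D$. Let $a_0,\dots,a_k\in S$ satisfy $k\le L$ and $d(a_{i-1},a_i)\le2g$ for all $i$. Suppose that some item $b$ has $d(a_0,b)\le H$ and $d'(a_0,b)>12H$. Then some item $b'$ has*
$$d(a_k,b')\le5H<d'(a_k,b').$$

*Proof.* We move a pivot $u$ forward along the sequence, starting at $a_0$. After $J$ moves, we maintain an item $b$ with
$$d(u,b)\le h_J:=H+4gJ,\qquad d'(u,b)>12H-2J.$$

Suppose that some later agent is at $d$-distance more than $h_J+1$ from $u$, and let $v$ be the first such agent. Then $d(u,\operatorname{top}(v))>h_J\ge d(u,b)$, so $u$ prefers $b$ to $\operatorname{top}(v)$. Every agent of $S$ is within distance $1$ of her favorite item in both metrics. Therefore
$$d'(v,\operatorname{top}(u))\ge d'(u,\operatorname{top}(v))-2\ge d'(u,b)-2.$$
By the choice of $v$, and since $g\ge1$,
$$d(v,\operatorname{top}(u))\le(h_J+1+2g)+1\le h_{J+1}.$$
We may thus replace the pair $(u,b)$ by $(v,\operatorname{top}(u))$.

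Each move advances the index by more than $H/(2g)$. Hence $J\le2gL/H$, which gives $2J\le4gJ\le H$. When no move is possible, we have
$$d(u,a_k)\le2H+1,\qquad d(u,b)\le2H,\qquad d'(u,b)>11H.$$
Both $b$ and $\operatorname{top}(u)$ are within $d$-distance $4H+1\le5H$ of $a_k$. They are at $d'$-distance more than $11H-1\ge10H$ from each other. So one of them is at $d'$-distance more than $5H$ from $a_k$. ∎

**An election among the metrics.** For $v=(a,j)\in V$ and $d\in\mathcal D$, let $\nu_d(v)$ be the number of items within $d$-distance $5H$ of $a$. Define
$$W(d,d')=\mu\big(\{v\in V:\nu_d(v)>\nu_{d'}(v)\}\big),$$
so that $W(d,d')+W(d',d)\le1$. The zero-sum game with payoff $W(d,d')-W(d',d)$ is symmetric, and so has value zero. Hence there is a distribution $\pi$ on $\mathcal D$ with
$$\mathbb E_{d\sim\pi}\,W(d,d')\le\tfrac12\qquad\text{for every }d'\in\mathcal D.\tag{9}$$

By Lemma 10 and averaging, some copy $v=(a,j)$ belongs to $G_d$ with probability at least $3/4$ over $d\sim\pi$. Let $b$ be $a$'s favorite item outside $T$. Since $\Delta(a,b)>\theta_j\ge12H$, we can fix $d'\in\mathcal D$ with $d'(a,b)>12H$.

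Consider any $d$ with $v\in G_d$. The copy $v$ is light for $d$, so $d(a,b)\le g\le H$. By Lemmas 10 and 11, the agent of every copy $v'\in G_d$ has an item that is within distance $5H$ under $d$ but not under $d'$. Both balls of radius $5H$ are prefixes of her ranking, so $\nu_d(v')>\nu_{d'}(v')$. Thus $W(d,d')\ge3/4$.

It follows that $\mathbb E_{d\sim\pi}W(d,d')\ge9/16$, contradicting (9). This proves Theorem 5. ∎

## 5 Max-Distortion Lower Bounds

Our instance has two floors. The lower floor has too many agents, so someone must be sent upstairs. However, the distance between the floors can be made large near any one chosen site. The surplus agents near that site are absorbed by moving everyone slightly outward, which is cheap in high dimension.

*Proof of Theorem 2.*

**Agent preferences.** Let $h\ge4$ be an integer, and let $N=\lceil h^2\log_2(2c)\rceil$. The set of *sites* is the torus $X=(\mathbb Z/4h^3\mathbb Z)^N$, with its $\ell_\infty$ distance $\|x-y\|$. At each site $x$, place

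- $2c$ agents and one item at the lower point $(x,0)$, and
- one agent and $2c$ items at the upper point $(x,1)$.

There are $n_h=(2c+1)(4h^3)^N$ agents and equally many items. Agents rank the items by
$$d_*((x,i),(y,j))=\|x-y\|+h|i-j|,$$
breaking ties in any fixed way.

**Consistent metrics.** For each *center* $o\in X$, define the local scale
$$u(x)=\min\{h,\ \max\{1,\ \|x-o\|/h^2\}\}.$$
Write $u(a)$ for the scale at the site of agent $a$, and set
$$d_o(a,b)=1+\min\Big\{h,\ \frac{d_*(a,b)}{u(a)}\Big\}.$$
For each agent, this is a nondecreasing function of $d_*(a,b)$, so it agrees with her ranking. We prove the following claims in Appendix B.

**Claim 12.** *The distances $d_o(a,b)$ extend to a metric on $A\cup B$.*

**Claim 13.** *Under $d_o$, some perfect matching has maximum cost at most $4$.*

**Establishing the lower bound.** There are $2c|X|$ lower agents, and the lower items can accommodate at most $c|X|$ of them. So for any mechanism, some lower agent $a$ receives an upper item with probability at least $1/2$. Take $o$ to be her site. Then $u(a)=1$, and every upper item is at distance $h+1$ from her. By Claim 13, the max-distortion is at least $h/8$.

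For general large $n$, take the largest $h$ with $n_h\le n$, and add $n-n_h$ agents and items at one upper point. They can be matched to one another at cost $1$ each, and the argument is otherwise unchanged. Since $\log n<\log n_{h+1}=O_c(h^2\log h)$, we have $h=\Omega_c(\sqrt{\log n/\log\log n})$. ∎

**Remark.** The same instances show that the exponent in Corollary 7 is optimal. When $n=n_h$, a matching has at most $2n/(2c+1)$ pairs that stay within a floor. Any larger matching has a pair that crosses floors, and this pair costs $h+1$ when the center is its agent's site. So for any fixed $\alpha>0$, a deterministic mechanism that matches at least $\alpha n$ agents incurs $\Omega_\alpha(\sqrt{\log n/\log\log n})$ times the optimal maximum cost, for infinitely many $n$.

## 6 Discussion

Up to a factor of $(\log n)^{o(1)}$, sharing one percent of the items serves the worst-off agents as well as multiplying every capacity by a hundred. The remaining factor is due mostly to Lemma 9, whose constants grow quickly as $\delta$ decreases.

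**Open Problem 1.** *For fixed capacity $c\ge2$, is the optimal max-distortion $\Theta(\sqrt{\log n/\log\log n})$?*

Algorithm 1 solves a linear program that may have exponentially many constraints, and we make no claim about its incentives.

**Open Problem 2.** *Can a polynomial-time mechanism, or a truthful one, achieve the guarantee of Theorem 1?*

Finally, our upper bound needs $\varepsilon>0$, since the expander in Section 4.2 comes from a surplus of agents by a constant factor. It does not determine the optimal max-distortion for perfect matchings, which Theorem 2 shows to be unbounded.

## A Missing Details from Section 4.2

*Proof of Lemma 10.* For nonempty $X\subseteq V$, write $\ell(X)=\ln(1/\mu(X))$. Then $\ell(X)\le\ln(mn)$, so $\gamma\,\ell(X)\le1/4$.

It suffices to find a ball of radius $L/2$ in the graph of light copies with measure at least $3/4$. Suppose that there is none. Then every ball $X$ of radius at most $L/2$, in any induced subgraph, has $\ell(X)>\ln(4/3)>1/4$.

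We repeatedly carve pieces out of the graph. Choose a remaining copy, and let $X_i$ be the ball of radius $i$ around it in the remaining graph. Some $i<L/2$ satisfies
$$\mu(X_{i+1}\setminus X_i)\le\frac\gamma2\,\mu(X_i)\,\ell(X_i).\tag{10}$$
Indeed, if (10) fails for $i$, then
$$\ell(X_{i+1})\le\ell(X_i)-\ln\big(1+\gamma\,\ell(X_i)/2\big)\le(1-\gamma/4)\,\ell(X_i).$$
If it failed for all $i<L/2$, we would get $\ell(X_{L/2})\le e^{-\gamma L/8}\ln(mn)\le1/4$, which is impossible. Record $X_i$ as a piece, delete $X_{i+1}$, and continue until no light copies remain.

Let $\alpha=\sum_X\mu(X)$ and $\beta=\sum_X\mu(X)\ell(X)$, where the sums run over the pieces. Distinct pieces are nonadjacent, so their sets $\Gamma(X)$ are disjoint. By (5),
$$1\ge\sum_X\mu(X)^{1-\gamma}=\sum_X\mu(X)e^{\gamma\ell(X)}\ge\alpha+\gamma\beta.$$
Every copy is heavy, lies in a piece, or lies in a deleted boundary layer. By Lemma 9 and (10),
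$$1\le\frac\gamma{20}+\alpha+\frac{\gamma\beta}2.$$
These two inequalities give $\beta\le1/10$. Every piece has $\ell(X)>1/4$, so $\alpha\le4\beta\le2/5$. The right side of the second inequality is then at most $1/2$, a contradiction. ∎

## B Missing Details from Section 5

Both proofs use the fact that $|u(x)-u(y)|\le\|x-y\|/h^2$.

*Proof of Claim 12.* It suffices to show that for all agents $a,a'$ and items $b,b'$,
$$d_o(a,b)\le d_o(a,b')+d_o(a',b')+d_o(a',b).\tag{11}$$
Given (11), any longer path from an agent to an item in the weighted complete bipartite graph can be shortened by two edges without increasing its length. The shortest-path metric is then the required extension.

Let
$$\alpha=\frac{d_*(a,b')}{u(a)},\qquad\beta=\frac{d_*(a',b')}{u(a')},\qquad\beta'=\frac{d_*(a',b)}{u(a')}.$$
If $\alpha+\beta+\beta'\ge h$, then the right side of (11) is at least $h+3$, and we are done. Otherwise, the right side equals $3+\alpha+\beta+\beta'$. Since $u(a')\le u(a)+(\alpha u(a)+\beta u(a'))/h^2$, we have
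$$\frac{u(a')}{u(a)}\le\frac{h^2+\alpha}{h^2-\beta}\le1+\frac1{h-1}.$$
The triangle inequality for $d_*$ now gives
$$\frac{d_*(a,b)}{u(a)}\le\alpha+(\beta+\beta')\Big(1+\frac1{h-1}\Big)\le\alpha+\beta+\beta'+2,$$
which implies (11). ∎

*Proof of Claim 13.* By translation, assume that $o=0$. Let $Z=\{x:\|x\|\le h^3\}$, viewed as a subset of $\mathbb Z^N$. Form a bipartite graph between $Z\times[2c]$ and $X$ by joining $(x,i)$ to $y$ when $\|x-y\|\le\frac94u(x)$.

**Hall's condition.** Given $U\subseteq Z$, take the union of the unit cubes centered at its points, and dilate it about the origin by $s=1+1/h^2$. The result has volume $s^N|U|\ge2c|U|$, so at least $2c|U|$ lattice points have unit cubes that meet it. Each such lattice point $y$ satisfies, for some $x\in U$,
$$\|y-x\|\le\frac{\|x\|}{h^2}+\frac{s+1}2\le\frac94u(x).$$
These points have norm at most $h^3+9h/4<2h^3$, so they remain distinct on the torus. Hall's condition therefore holds.

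Start with the partial matching $(x,1)\mapsto x$, and augment it to a maximum matching. Augmentation keeps matched vertices matched. We obtain an injection $\phi:Z\times[2c]\to X$ along edges of the graph, whose image contains $Z$.

**The matching.** For each $(x,i)\in Z\times[2c]$, let $y=\phi(x,i)$. Match the $i$th lower agent at $x$ to the lower item at $y$. Match the upper agent at $y$ to the $i$th upper item at $x$. Since $h\ge4$,
$$u(y)\ge\Big(1-\frac9{4h^2}\Big)u(x)\ge\frac34u(x).$$
Thus $\|x-y\|\le3\min\{u(x),u(y)\}$, and both pairs cost at most $4$.

This uses every agent and item at the sites of $Z$. At each other site, equally many agents and items remain, and the scale is $u=h$. Match them arbitrarily within the site, at cost at most $2$ each. ∎
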